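\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\V}{\mathcal V}
\newcommand{\C}{\mathcal C}
\newcommand{\sq}{\square}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm e}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Sharp Bounds and the Cost of Cube Instruments\\ in Regressions with Narrow Interval Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharp bounds for regressions with interval covariates involve infinitely many moment inequalities, which are implemented with indicators of cubes. We determine how far such an implementation can be improved as the interval width $w$ tends to zero. We consider a smooth mean regression with an intercept and a bounded, exactly observed outcome. The covariates have a positive continuous density on a rectangle. Each is interval-observed with positive probability, and the law of the errors and intervals varies continuously with the covariates. Rescaled by $1/w$, the sharp set converges to an explicit convex set, which finitely many polynomial instruments approximate to any accuracy. Step functions with $o(1/w)$ cells per axis, or with boundedly many values at any resolution, cannot exclude a second convex set, which may be strictly larger. If the intervals are centered on average and their mean length does not depend on the outcome given the covariates, the second set is at most three times the first, and at most twice the first when errors have conditional median zero. Both constants are optimal, even for a single slope. With outcome-dependent lengths the ratio is unbounded. For $w$ of order $n^{-1/2}$ we also find the power envelope of uniformly valid confidence sets.
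\end{abstract}

\section{Introduction}

When a covariate is reported as an interval, a regression usually identifies only a set of coefficients. The size of the set a researcher reports reflects both the ambiguity in the data and the instruments used to compute it. This paper asks how much is due to each.

We study the model
\begin{equation}\label{eq:model}
\E[Y-f(X,\theta^0)\mid X]=0,
\end{equation}
where $Y$ is observed and $X\in\R^d$ is only known to lie in an observed box. \citet{fp}, henceforth FP, characterize the sharp identified set by one inequality for each function $u$ of the covariates. They implement the characterization with combinations of cube indicators, for which the criterion is a linear program, and they leave the choice of instruments and directions open. For a fixed data distribution, cubes lose nothing as their resolution grows. We show that cubes can lose a fixed proportion when the intervals are narrow relative to the cells, and we find the worst proportion.

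An example gives the idea. Let $X$ be uniform on $[-1,1]$, let $Y=X+\eps$ with an independent error equal to $\pm1$ with equal probability, and let $X$ be reported as $X\pm w$. As $w\to0$, the half-length of the bounds on the slope, divided by $w$, has the following limits.
\begin{center}
\begin{tabular}{lc}
\hline
Restrictions used & Limit\\
\hline
Full conditional moment restriction & $\e\approx2.72$\\
The two least-squares normal equations & $3$\\
All combinations of cubes up to resolution $R$, with $1\ll R\ll w^{-1/2}$ & $2+\sqrt3\approx3.73$\\
\hline
\end{tabular}
\end{center}
An unbounded number of cubes does worse here than two linear instruments.

We make three contributions. All of them concern $w\to0$, a smooth regression with an intercept, and continuously distributed covariates that are each interval-observed with positive probability (Assumptions~\ref{A1} and~\ref{A2}).

First, we show that the sharp set is $\theta^0+w\K+o(w)$ in Hausdorff distance, for an explicit convex set $\K$. The substantive half of this statement is a lower bound: near every point of $\theta^0+w\K$ there is a parameter that some completion of the data satisfies exactly. No choice of instruments can remove these points. Polynomials of fixed degree come arbitrarily close to the bound.

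Second, we show that step functions are subject to a different lower bound $\K^\sq\supseteq\K$. It holds for grids with $o(1/w)$ cuts per axis, and for FP's fixed direction bank at every resolution. For centered intervals whose mean length does not depend on $Y$ given $X$, we prove $\K^\sq\subseteq3\K$, and $\K^\sq\subseteq2\K$ for median-zero errors. Examples show that neither constant can be lowered, and that no constant exists under outcome-dependent lengths.

Third, when $w$ is of order $n^{-1/2}$, we derive the largest local power that a uniformly valid confidence set can have. A $t$-test with one smooth instrument comes arbitrarily close to it at any given alternative. Confidence sets built on $o(n^{1/4})$ cube resolutions have only trivial power against the alternatives corresponding to $\K^\sq\setminus\K$.

Our starting point is FP's characterization, which builds on the random-set analysis of best linear prediction in \citet{bmm}. \citet{abh} give outer sets for missing covariates, and \citet{mt} obtain sharp bounds under additional restrictions on the intervals. The cubes come from \citet{as13}. \citet{dunias} studies estimation and first-order sensitivity for finitely many estimating equations with missing covariates. To our knowledge, the narrow-interval limit of the sharp conditional-moment set, and the loss from step instruments, have not been determined before.

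Several of our tools come from elsewhere. Expansions in the size of measurement error appear in \citet{chesher}, and \citet{ak} give efficiency bounds for finitely many moments that hold up to $O(n^{-1/2})$. First-order expansions over Wasserstein balls are due to \citet{bdow}. \citet{st} add a martingale constraint and obtain a variational problem with the same product-rule structure as ours, posed in a reflexive Sobolev space. Our hard constraint on each observation leads instead to functions of bounded variation. Our compactness and lower semicontinuity argument follows the scheme used for nonlocal perimeters by \citet{cll} and \citet{bs}. Piecewise constant functions are known to approximate isotropic total variation poorly \citep{bl}. The gap found here has another source, and is present with a single covariate.

Section~\ref{sec:id} gives the limit of the sharp set, Section~\ref{sec:outer} treats step instruments, and Section~\ref{sec:inf} treats inference. Section~\ref{sec:ex} works out two examples and Section~\ref{sec:con} concludes. Proofs of the theorems are in the appendices.

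\paragraph{Notation.} We write $\rho_H$ for Hausdorff distance, $e_j$ for the unit vectors of $\R^d$, $a_\pm=\max\{\pm a,0\}$, and $\|\cdot\|_1$ for the Lebesgue $L^1$ norm. Intervals between vectors are coordinatewise. $\Phi$ is the standard normal distribution function and $z=\Phi^{-1}(1-\alpha)$.

\section{Identification}\label{sec:id}

Let $(Y,X,L,U)$ have a fixed distribution, with $L,U\in\R^d_+$. For $w>0$ the researcher observes $Y$ and
\[
D_w=[X-wL,\ X+wU]\cap\X .
\]
Put $\eps=Y-f(X,\theta^0)$, $\dot f(x)=\nabla_\theta f(x,\theta^0)$ and $b(x)=\nabla_xf(x,\theta^0)$.

\begin{assumption}\label{A1}
$\X\subset\R^d$ is a compact rectangle with nonempty interior, $\Theta\subset\R^k$ is compact with $\theta^0$ in its interior, and $f$ is $C^1$ on a neighborhood of $\X\times\Theta$. For $\theta\ne\theta^0$, $f(\cdot,\theta)\ne f(\cdot,\theta^0)$ on $\X$. The coordinates of $\dot f$ are linearly independent functions on $\X$, and the first is strictly positive.
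\end{assumption}

\begin{assumption}\label{A2}
$(Y,L,U)$ is bounded, $X\in\X$, and \eqref{eq:model} holds. Moreover:
\begin{enumerate}[label=(\roman*)]
\item $X$ has a continuous, strictly positive density $p$ on $\X$, and the law of $(\eps,L,U)$ given $X=x$ is weakly continuous in $x$.
\item There are $c>0$ and signs $\varsigma_1,\dots,\varsigma_d$ such that, for all $j$ and $x$ and both choices of $\pm$,
\[
P\bigl(\pm\eps\ge c,\ \ c\,\varsigma_je_j\in[-L,U]\bigm|X=x\bigr)\ge c .
\]
\end{enumerate}
\end{assumption}

Assumption~\ref{A1} covers linear, logit and probit regressions with an intercept. Assumption~\ref{A2} allows exact observations, one-sided intervals and outcome-dependent censoring, and it covers the first three Monte Carlo designs in FP. It excludes covariates that are always observed exactly, and brackets drawn from one fixed partition. It describes the distribution at which we evaluate the bounds; the researcher does not impose it.

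The sharp set $\Theta^*_w$ consists of those $\theta\in\Theta$ for which some random vector $X'\in D_w$, possibly on an enlarged probability space, satisfies $\E[Y-f(X',\theta)\mid X']=0$. For a bounded Borel function $u$ on $\X$, called a \emph{direction}, and a set $\V$ of directions, define
\[
G_w(u,\theta)=\E\Bigl[\sup_{x\in D_w}u(x)\{Y-f(x,\theta)\}\Bigr],\qquad
\Theta_w(\V)=\{\theta\in\Theta:G_w(u,\theta)\ge0\ \ \forall u\in\V\}.
\]
Evaluating the supremum at $X'$ shows that $\Theta_w^*\subseteq\Theta_w(\V)$ for every $\V$. Theorem~1 of FP, with weighted monomials as instruments, gives the converse for continuous directions:
\begin{equation}\label{eq:FP}
\Theta^*_w=\Theta_w(C(\X)).
\end{equation}
This identity holds for any law of a bounded outcome and a random subrectangle of $\X$. It is the only result of FP used in our proofs.

Moving $x$ by $ws$ changes $u(x)\{Y-f(x,\theta^0)\}$ by about $w\,s\cdot(\eps\nabla u-ub)$. For $a\in\R^d$, $t\in\R$ and $u\in C^1(\X)$, we therefore define
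\begin{gather*}
\Psi(x,a,t)=\E\Bigl[\max_{s\in[-L,U]}s\cdot\{\eps a-t\,b(x)\}\Bigm|X=x\Bigr],\\
J(u)=\E\,\Psi(X,\nabla u(X),u(X)),\qquad \ell(u)=\E[u(X)\dot f(X)],\\
\K=\{\delta\in\R^k:\ \delta\cdot\ell(u)\le J(u)\ \ \forall u\in C^1(\X)\}.
\end{gather*}

\begin{theorem}\label{T1}
Let Assumptions~\ref{A1} and~\ref{A2} hold. Then $\K$ is compact and convex, and
\[
\rho_H\bigl(w^{-1}(\Theta_w^*-\theta^0),\ \K\bigr)\to0\qquad\text{as }w\to0 .
\]
For every $\eta>0$ there is a finite set $\V$ of polynomials, not depending on $w$, such that
$\limsup_{w\to0}\rho_H\bigl(w^{-1}(\Theta_w(\V)-\theta^0),\K\bigr)\le\eta$.
\end{theorem}

The proof is in Appendix~\ref{app:A}. A Taylor expansion shows that the rescaled set is asymptotically no larger than $\K$. The difficulty is the opposite inclusion, because a direction that rejects a parameter could oscillate at the scale $w$, where no expansion is available. We show that rejecting directions, once normalized, are compact in $L^1$, and that oscillation cannot lower their cost. The set $\K$ may have empty interior, as it does when all slopes are zero, so a further argument adjusts the intercept to obtain exact feasibility.

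\section{Outer Sets from Step Instruments}\label{sec:outer}

\subsection{A Second Limit}

The cubes of resolution $r$ divide $\X$ into $(2r)^d$ congruent cells. Let $\C_R$ be the linear span of their indicators for all $r\le R$. Since $G_w$ is positively homogeneous in $u$, instrument weights play no role, and $\Theta_w(\C_R)$ is FP's truncated set with every direction allowed.

Call a family $(\V_w)$ of direction sets \emph{coarse} if it satisfies one of two conditions.
\begin{enumerate}[label=(C\arabic*)]
\item For some $N_w=o(1/w)$, each $u\in\V_w$ is constant on the open cells of a rectangular grid with at most $N_w$ cuts per axis. The grid may depend on $u$.
\item For some $N$ not depending on $w$, each $u\in\V_w$ takes at most $N$ values.
\end{enumerate}
The space $\C_R$ has at most $R(R+1)$ cuts per axis, so it satisfies (C1) if $R^2w\to0$. Each direction in FP's fixed bank takes at most three values, so that bank satisfies (C2) however fine the cubes are. The same holds for their interval version of the outer sets of \citet{abh}.

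Define
\[
\Psi^\sq(x,a,t)=\Psi(x,a,0)+\Psi(x,0,t),
\]
and define $J^\sq$ and $\K^\sq$ from $\Psi^\sq$ as $J$ and $\K$ were defined from $\Psi$. Since $\Psi\le\Psi^\sq$, we have $\K\subseteq\K^\sq$.

\begin{theorem}\label{T2}
Let Assumptions~\ref{A1} and~\ref{A2} hold and let $w\to0$.
\begin{enumerate}[label=(\alph*)]
\item For every coarse family, $\sup_{\delta\in\K^\sq}\dist\bigl(\delta,\ w^{-1}(\Theta_w(\V_w)-\theta^0)\bigr)\to0$.
\item If $R\to\infty$ and $R^2w\to0$, then $\rho_H\bigl(w^{-1}(\Theta_w(\C_R)-\theta^0),\K^\sq\bigr)\to0$.
\item If $Rw\to\infty$, then $\rho_H\bigl(w^{-1}(\Theta_w(\C_R)-\theta^0),\K\bigr)\to0$. This remains true if only the cubes of resolution $R$ are used.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:A}. Moving an observation changes both its instrument and its residual, which produces the two terms $\eps\nabla u$ and $-ub$. A smooth direction can make these terms offset each other. For a step function, the first arises only at cell boundaries and the second almost entirely inside cells, so their costs add. By part (c), the order $1/w$ in (C1) cannot be raised. A single regular grid closes the gap with more than order $w^{-d}$ cells, whereas the number of polynomials in Theorem~\ref{T1} does not grow as $w\to0$.

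\subsection{The Size of the Loss}

\begin{theorem}\label{T3}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let Assumptions~\ref{A1} and~\ref{A2} hold, and suppose that $\E[L\mid Y,X]=\E[U\mid Y,X]$ is a function of $X$ alone. Then $\K\subseteq\K^\sq\subseteq3\K$. If in addition $\eps$ has conditional median zero, then $\K^\sq\subseteq2\K$.
\item Consider linear regressions on an intercept and one covariate that satisfy Assumptions~\ref{A1} and~\ref{A2}, with $L=U=H$. Write $|\K|$ and $|\K^\sq|$ for the lengths of the projections on the slope axis. There is such a design with $|\K^\sq|>\kappa|\K|$ in each of these cases:
\begin{enumerate}[label=(\roman*)]
\item $\kappa<2$, with $H=1$ and conditionally symmetric errors;
\item $\kappa<3$, with $H=1$;
\item $\kappa<\infty$, with $H$ depending on the outcome.
\end{enumerate}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:B}. Part (a) limits what any method can gain over cubes, and part (b) shows that the limit is exact. Case (iii) shows that the loss can be arbitrarily large under outcome-dependent censoring, which is a main reason for using worst-case bounds.

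Part (a) extends to one-sided intervals in a linear model with slope vector $\beta$. Suppose $\E[L\mid Y,X]=\bar L$ and $\E[U\mid Y,X]=\bar U$ are constant. Then $J$ and $J^\sq$ both exceed their values for centered intervals of the same mean length by $\frac12\beta\cdot(\bar L-\bar U)\,\E u(X)$. Both sets are therefore translated by the same vector along the intercept axis, and the factors $2$ and $3$ apply about that point.

\section{Inference}\label{sec:inf}

Sampling error and interval ambiguity are comparable when $w$ is of order $n^{-1/2}$. Let $\sqrt n\,w_n\to\lambda\in(0,\infty)$, and let the data be $n$ independent draws from the law $P_n$ of $(Y,D_{w_n})$. Fix $\alpha\in(0,1/2)$.

Let $\mathcal P$ be the class of all laws of an outcome and a subrectangle of $\X$, with the outcome in a fixed compact interval containing the support of $Y$. A sequence of confidence sets is \emph{valid} if
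\[
\liminf_{n\to\infty}\ \inf_{P\in\mathcal P}\ \inf_{\theta\in\Theta^*(P)}P(\theta\in CS_n)\ge1-\alpha ,
\]
where $\Theta^*(P)$ is the sharp set under $P$. It is \emph{$\C_{R_n}$-valid} if the same holds with $\Theta^*(P)$ replaced by the outer set that $\C_{R_n}$ defines under $P$. By Corollary~2(a) and Section~4.3 of FP, both their fixed and their adaptive confidence sets have this second property when they use resolutions up to $R_n$.

Put $\langle a,u\rangle_\sigma=\E[a(X)u(X)\eps^2]$, with norm $\|\cdot\|_\sigma$, and let
\[
\Delta(\delta)=\sup\{\delta\cdot\ell(u)-\lambda J(u):\ u\in C^1(\X),\ \|u\|_\sigma\le1\}.
\]
Define $\Delta^\sq$ in the same way from $J^\sq$. These functions are finite and vanish exactly on $\lambda\K$ and $\lambda\K^\sq$, respectively.

\begin{theorem}\label{T4}
Let Assumptions~\ref{A1} and~\ref{A2} hold, let $\sqrt n\,w_n\to\lambda\in(0,\infty)$, and put $\theta_n=\theta^0+\delta/\sqrt n$.
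\begin{enumerate}[label=(\alph*)]
\item Every valid sequence satisfies $\limsup_nP_n(\theta_n\notin CS_n)\le\Phi(\Delta(\delta)-z)$.
\item If $\Delta(\delta)>0$, then for every $\eta>0$ there is a valid sequence, obtained by inverting a $t$-test with one $C^1$ direction, such that $\liminf_nP_n(\theta_n\notin CS_n)\ge\Phi(\Delta(\delta)-z)-\eta$.
\item If $R_n=o(n^{1/4})$, every $\C_{R_n}$-valid sequence satisfies $\limsup_nP_n(\theta_n\notin CS_n)\le\Phi(\Delta^\sq(\delta)-z)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:C}. As usual for a power envelope, the direction in (b) depends on the design and on $\delta$. Setting $\lambda=0$ in the formula gives $\Delta(\delta)^2=\delta^\top\E[\dot f\dot f^\top/\E(\eps^2\mid X)]\delta$, the bound of \citet{chamberlain}.

To compare (b) with (c), take $\delta=\lambda\delta'$ with $\delta'\in\K^\sq\setminus\K$. The limiting power in (c) is then at most $\alpha$ for every $\lambda$. In contrast, $\Delta(\delta)$ is a positive multiple of $\lambda$, so the attainable power tends to one as $\lambda$ grows.

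\section{Examples}\label{sec:ex}

Both examples have $f(x,\theta)=\theta_1+\theta_2x$, true slope $\beta$, errors independent of $X$, and $L=U=1$. Hence
\[
J(u)=\E|\eps u'(X)-\beta u(X)|,\qquad J^\sq(u)=\E|\eps|\,\E|u'(X)|+|\beta|\,\E|u(X)| .
\]
The limit sets are symmetric about zero. If $u$ is odd and $X$ is symmetric, every $\delta\in\K$ satisfies $\delta_2\E[Xu(X)]\le J(u)$, and likewise for $\K^\sq$. Lemma~\ref{L:approx} allows $u$ to have jumps.

The normal equations define the set $\Theta_w(\{\text{affine }u\})$. The proof of Theorem~\ref{T1} applies to it unchanged, since limits of affine functions are affine. Its limit has support function $J(u)$ in the direction $\ell(u)$, for each affine $u$. For symmetric $X$, its slope half-length is thus $\E|\eps-\beta X|/\E X^2$.

\paragraph{Uniform design.} In the example of the introduction, $J(u)=\E\max\{|u'|,|u|\}$ and $J^\sq(u)=\E|u'|+\E|u|$. The normal equations give $3$.

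The direction $u(x)=\sgn(x)\e^{|x|}$ has $\E[Xu]=1$ and $J(u)=(\e-1)+1$, where the last term comes from the jump. So $\delta_2\le\e$ on $\K$. Conversely, $q(x)=\e(|x|-1+\e^{-|x|})$ takes values in $[0,1]$, equals $1$ at $\pm1$, and satisfies $q'+\sgn(x)q=\e x$. Integrating by parts, for all $u\in C^1$,
\[
\e\,\E[Xu]=\E[(1-q)u'+q\sgn(X)u]\le J(u).
\]
Hence $(0,\e)\in\K$.

Now let $\gamma=2+\sqrt3$. The direction $u(x)=\sgn(x)\mathbf 1\{|x|>1/\gamma\}$ has $J^\sq(u)=\sqrt3$ and $\E[Xu]=2\sqrt3-3$, so $\delta_2\le\gamma$ on $\K^\sq$. Conversely, let $g(x)$ be $\gamma x$ clipped to $[-1,1]$, and let $F(x)=\int_x^1\{\gamma t-g(t)\}\,dt$. Then $F(\pm1)=0$ and $0\le F\le(\gamma-1)^2/(2\gamma)=1$. Therefore $\gamma\E[Xu]=\E[Fu'+gu]\le J^\sq(u)$ for all $u\in C^1$, and $(0,\gamma)\in\K^\sq$. This verifies the table.

\paragraph{Gaussian design.} Let $X$ be standard normal truncated to $[-T,T]$, and let $\eps$ be bounded, symmetric and nondegenerate. Stein's integration by parts gives $\E[Xu]=\int\{p-p(T)\}u'$, and symmetry gives $J(u)\ge\E|\eps|\,\E|u'|$. So $(0,\E|\eps|)\in\K$ for every $T$. The direction $\sinh(tx)$ shows that the slope half-length is at most $\E|\eps|+|\beta|/t+o(1)$ as $T\to\infty$, for each $t>0$. It therefore tends to $\E|\eps|$.

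The normal equations give $\E|\eps-\beta Z|$ in the same limit, with $Z$ an independent standard normal. For small $\beta$, the full conditional restriction thus adds almost nothing to them.

\section{Conclusion}\label{sec:con}

Under our assumptions, narrow intervals leave an ambiguity $w\K$ that no method can remove, and smooth instruments of fixed dimension nearly attain it. Coarse step instruments leave at least $w\K^\sq$. The worst ratio between the two is exactly $2$ for median-zero errors and exactly $3$ for general errors, if the intervals are centered and their mean length is unrelated to the outcome given the covariates. Without that restriction it is unbounded.

These results are consistent with FP's sharpness theorem, which holds $w$ fixed: the limits $w\to0$ and $R\to\infty$ do not commute. We have not determined the limit for $\C_R$ when $R$ lies between $w^{-1/2}$ and $w^{-1}$. Our assumptions also exclude exactly observed controls and the fixed brackets of FP's application.

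\appendix

\section{Proofs of Theorems~\ref{T1} and~\ref{T2}}\label{app:A}

\subsection{Roadmap and conventions}

Lemmas~\ref{L:approx} and~\ref{L:zero} concern the limiting functionals. Lemmas~\ref{L:compact} and~\ref{L:upper} compare them with the exact inequalities. Lemmas~\ref{L:inner} and~\ref{L:outer} give the two set inclusions.

Throughout, $\Omega$ is the interior of $\X$, $m(y,x,\theta)=y-f(x,\theta)$, and $C$ is a constant that may change from line to line. A superscript $\bullet$ stands for either $\sq$ or no superscript. Suprema of Borel functions over $D_w$ are universally measurable, and we use completed measures. Define
\[
J_{w,\theta}(u)=w^{-1}\E\Bigl[\sup_{x\in D_w}u(x)m(Y,x,\theta)-u(X)m(Y,X,\theta)\Bigr].
\]
The integrand is nonnegative because $X\in D_w$. By \eqref{eq:model},
\begin{equation}\label{eq:split}
w^{-1}G_w(u,\theta)=J_{w,\theta}(u)-w^{-1}\E\bigl[u(X)\{f(X,\theta)-f(X,\theta^0)\}\bigr].
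\end{equation}
For $x'=X+ws\in\X$ with $s\in[-L,U]$,
\begin{multline}\label{eq:move}
u(x')m(Y,x',\theta)-u(X)m(Y,X,\theta)\\
=\{u(x')-u(X)\}\{\eps+o(1)\}-w\,u(X)\{s\cdot b(X)+o(1)\}.
\end{multline}
The $o(1)$ terms do not involve $u$, and they vanish uniformly as $(w,\theta)\to(0,\theta^0)$.

The functions $\Psi^\bullet$ are continuous and nonnegative, and they are convex and positively homogeneous in $(a,t)$. Because $[-L,U]$ is a box,
\begin{equation}\label{eq:sep}
\Psi(x,a,t)=\sum_{j=1}^d\E\bigl[U_j\{\eps a_j-tb_j(x)\}_++L_j\{\eps a_j-tb_j(x)\}_-\bigm|X=x\bigr].
\end{equation}
For $u\in BV(\Omega)$, let $\mu_u$ be the vector measure $(Du,\,u\,dx)$, and extend $J^\bullet$ by
\[
J^\bullet(u)=\int_\Omega p(x)\,\Psi^\bullet\Bigl(x,\frac{d\mu_u}{d|\mu_u|}\Bigr)\,d|\mu_u| .
\]
By homogeneity, $|\mu_u|$ may be replaced here by any measure that dominates it.

We use two theorems of Reshetnyak \citep[Theorems 2.38 and 2.39]{afp}. Let finite vector measures $\mu_n$ converge weakly$^*$ to $\mu$ on an open set, and put $I(\mu)=\int\psi(x,d\mu/d|\mu|)\,d|\mu|$.
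\begin{enumerate}[label=(R\arabic*)]
\item If $\psi\ge0$ is lower semicontinuous, and is convex and positively homogeneous in its second argument, then $I(\mu)\le\liminf I(\mu_n)$.
\item If the total masses of $|\mu_n|$ converge to that of $|\mu|$, and $\psi$ is bounded and continuous when its second argument is restricted to the unit sphere, then $I(\mu_n)\to I(\mu)$.
\end{enumerate}

\subsection{Auxiliary lemmas}

\begin{lemma}\label{L:approx}
If $u\in BV(\Omega)$ and $\delta\in\K^\bullet$, then $\delta\cdot\ell(u)\le J^\bullet(u)$. If $u\in BV(\Omega)\cap L^2$, then $\delta\cdot\ell(u)\le\lambda J^\bullet(u)+\Delta^\bullet(\delta)\|u\|_\sigma$ for every $\delta$.
\end{lemma}

\begin{proof}
Both inequalities hold for $u\in C^1(\X)$ by definition. Place the origin at the center of $\X$. For $r<1$, the function $u(r\,\cdot)$ is defined on $\Omega/r\supset\X$, and its measure has total variation at most $r^{-d}|\mu_u|(\Omega)$. Mollify it at a sufficiently small scale to obtain $u_r\in C^1(\X)$. As $r\uparrow1$, $u_r\to u$ in $L^1$, and in $L^2$ if $u\in L^2$. Also $|\mu_{u_r}|(\Omega)\le r^{-d}|\mu_u|(\Omega)$. Thus $\mu_{u_r}\to\mu_u$ weakly$^*$, and the total variations converge by lower semicontinuity. By (R2), $J^\bullet(u_r)\to J^\bullet(u)$, so both inequalities pass to the limit.
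\end{proof}

\begin{lemma}\label{L:zero}
If $u\in BV(\Omega)$, $\|u\|_1>0$ and $J(u)=0$, then the first coordinate $\ell_1(u)$ of $\ell(u)$ is nonzero.
\end{lemma}

\begin{proof}
Assumption~\ref{A2}(ii) gives $\Psi(x,a,t)\ge c^3\max_j|a_j|-C|t|$. Hence $J(u)=0$ implies $|Du|\le C|u|\,dx$, so $u\in W^{1,1}$ and $|\nabla u|\le C|u|$. For $\eta>0$, the function $\operatorname{arsinh}(u/\eta)$ then has gradient bounded by $C$, so its essential oscillation on $\Omega$ is bounded independently of $\eta$. Letting $\eta\downarrow0$ shows that either $u>0$ a.e.\ or $u<0$ a.e. The claim follows because $\dot f_1>0$.
\end{proof}

\begin{lemma}\label{L:compact}
Let $(w_n,\theta_n)\to(0,\theta^0)$ and write $J_n=J_{w_n,\theta_n}$. Let $u_n$ be directions with $\|u_n\|_1=1$ and $\sup_nJ_n(u_n)<\infty$. Along a subsequence, $u_n\to u$ in $L^1$, where $u\in BV(\Omega)$ and $J(u)\le\liminf J_n(u_n)$. If the $u_n$ come from a coarse family, then $J^\sq(u)\le\liminf J_n(u_n)$.
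\end{lemma}

\begin{proof}
\emph{Step 1: compactness.} Fix $j$ and $t\in[0,c]$, and suppose that $x$ and $x'=x+w_nt\varsigma_je_j$ lie in $\X$. Given $X=x$, consider the event in Assumption~\ref{A2}(ii) on which $\eps$ has the sign of $u_n(x')-u_n(x)$. On this event $x'\in D_{w_n}$, and for large $n$ the right side of \eqref{eq:move} is at least
\[
\tfrac c2|u_n(x')-u_n(x)|-Cw_n|u_n(x)| .
\]
The event has conditional probability at least $c$, and the integrand of $J_n$ is nonnegative elsewhere. Integrating over $x$ gives $\int|u_n(x')-u_n(x)|\,dx\le Cw_n$.

Any translation can be split into such steps along the axes, and the resulting path between two points of $\X$ stays in $\X$. Therefore, for all $y\in\R^d$,
\begin{equation}\label{eq:trans}
\int_{\X\cap(\X-y)}|u_n(x+y)-u_n(x)|\,dx\le C(|y|+w_n).
\end{equation}
Let $\Pi_N$ average over the cells of the regular partition of $\X$ into $N^d$ cells, and let $Q$ be one cell. Integrating \eqref{eq:trans} over $y\in Q-Q$ and dividing by the volume of $Q$ gives $\|u_n-\Pi_Nu_n\|_1\le C(1/N+w_n)$. For each $N$, the sequence $\Pi_Nu_n$ is bounded in a finite-dimensional space. So a subsequence of $u_n$ converges in $L^1$. Its limit $u$ satisfies \eqref{eq:trans} with right side $C|y|$, and hence $u\in BV(\Omega)$.

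\emph{Step 2: the lower bound.} Call $s\in\R^d$ \emph{admissible} if $-L_j<s_j<U_j$ for every $j$ with $s_j\ne0$. For fixed $s$ this is an open condition on $(L,U)$. For a finite set $S\subset\mathbb Q^d\setminus\{0\}$ and $\xi\in\R^S$, let
\[
\Psi_S(x,\xi,t)=\E\Bigl[\max_{s\in S}\mathbf 1\{s\text{ admissible}\}\{\eps\xi_s-t\,s\cdot b(x)\}_+\Bigm|X=x\Bigr].
\]
The integrand is lower semicontinuous in $(\eps,L,U)$ and locally Lipschitz in $(\xi,t,b)$. By the Portmanteau theorem, $\Psi_S$ is lower semicontinuous. It is also convex and positively homogeneous in $(\xi,t)$.

Fix an open set $\Omega'$ with closure in $\Omega$, and put $\xi_{n,s}(x)=\{u_n(x+w_ns)-u_n(x)\}/w_n$ on $\Omega'$. By \eqref{eq:trans}, $\xi_{n,s}$ is bounded in $L^1(\Omega')$. It converges to $s\cdot Du$ in distributions, and hence weakly$^*$. Restricting the supremum in $J_n$ to $s=0$ and the admissible $s\in S$, and using \eqref{eq:move}, gives
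\begin{equation}\label{eq:lowerS}
J_n(u_n)\ge\int_{\Omega'}p\,\Psi_S(x,\xi_n,u_n)\,dx-o(1).
\end{equation}
Write $(a,t)=d\mu_u/d|\mu_u|$. By (R1),
\[
\liminf J_n(u_n)\ge\int_{\Omega'}p\,\Psi_S\bigl(x,(s\cdot a)_{s\in S},t\bigr)\,d|\mu_u| .
\]
Admissible rational points are dense in $[-L,U]$, even when some sides are degenerate. Letting $S\uparrow\mathbb Q^d\setminus\{0\}$ and $\Omega'\uparrow\Omega$, monotone convergence turns the right side into $J(u)$.

\emph{Step 3: coarse families.} Suppose (C1) holds. We have
\[
\Psi_S(x,\xi,t)\ge\Psi_S(x,\xi,0)+\Psi_S(x,0,t)-C|t|\mathbf 1\{\xi\ne0\}.
\]
The set where $\xi_n\ne0$ lies within $O(w_n)$ of the cuts, so its volume is $O(N_{w_n}w_n)=o(1)$. Since $u_n$ converges in $L^1$, the integral of $|u_n|$ over this set tends to zero. Thus \eqref{eq:lowerS} holds with $\Psi_S(x,\xi_n,0)+\Psi_S(x,0,u_n)$ in place of $\Psi_S(x,\xi_n,u_n)$. The rest of Step 2 now gives $J^\sq(u)$.

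Suppose (C2) holds. Along a further subsequence, $u_n\to u$ a.e.\ and the at most $N$ values of $u_n$ converge in $[-\infty,\infty]$. So $u$ takes at most $N$ values, up to a null set. The absolutely continuous part of $Du$ vanishes a.e.\ on each level set of $u$ \citep[Proposition 3.73 and Theorem 3.83]{afp}. Hence $Du$ and $u\,dx$ are mutually singular, so at $|\mu_u|$-almost every point either $a=0$ or $t=0$. It follows that $J^\sq(u)=J(u)$.
\end{proof}

\begin{lemma}\label{L:upper}
Let $u\in C^1(\X)$, and let $u^{(r)}$ equal, on each cube of resolution $r$, the value of $u$ at the center of that cube. With inner limits taken as $(w,\theta)\to(0,\theta^0)$,
\[
\limsup J_{w,\theta}(u)\le J(u),\qquad\limsup_{r\to\infty}\,\limsup J_{w,\theta}(u^{(r)})\le J^\sq(u).
\]
For each fixed $v$ in $C^1(\X)$ or in some $\C_R$, $J_{w,\theta}(v)$ is bounded over $w\le1$ and $\theta\in\Theta$.
\end{lemma}

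\begin{proof}
The first inequality follows from \eqref{eq:move}. The last claim holds because $vm$ is bounded, and is Lipschitz in $x$ on $D_w$ outside an event of probability $O(w)$.

Now let $v=u^{(r)}$. The probability that $X$ is within $Cw$ of a cutting hyperplane is $O(w)$, and the probability that it is within $Cw$ of two of them is $O(w^2)$. So \eqref{eq:move} gives
\[
J_{w,\theta}(v)\le\E\,\Psi(X,0,v(X))+\sum_FI_F(w)+o(1).
\]
The sum is over interior faces $F$ of the grid. If $F$ is normal to $e_j$ and $v$ jumps by $\gamma_F$ across it in the direction $e_j$, then
\begin{align*}
I_F(w)=\int_F\int_0^C\Bigl\{&p(y-wte_j)\,\E[(\gamma_F\eps)_+\mathbf 1\{U_j\ge t\}\mid X=y-wte_j]\\
&+p(y+wte_j)\,\E[(\gamma_F\eps)_-\mathbf 1\{L_j\ge t\}\mid X=y+wte_j]\Bigr\}\,dt\,dy .
\end{align*}
The functions inside the conditional expectations are bounded and upper semicontinuous. The Portmanteau theorem, Fatou's lemma and \eqref{eq:sep} give
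\[
\limsup_{w\to0}I_F(w)\le\int_Fp(y)\,\Psi(y,\gamma_Fe_j,0)\,dy .
\]
As $r\to\infty$, $\gamma_F$ equals the $j$th side length of a cell times $\partial_ju(y)+o(1)$, uniformly. The sum over faces is therefore a Riemann sum for $\sum_j\E\,\Psi(X,\partial_ju(X)e_j,0)$, which is $\E\,\Psi(X,\nabla u(X),0)$ by \eqref{eq:sep}. Finally, $\E\,\Psi(X,0,u^{(r)}(X))\to\E\,\Psi(X,0,u(X))$.
\end{proof}

\begin{lemma}\label{L:inner}
Let $\V_w=C(\X)$ and $\K^\bullet=\K$, or let $(\V_w)$ be coarse and $\K^\bullet=\K^\sq$. For each $\delta\in\K^\bullet$, $\dist\bigl(\delta,w^{-1}(\Theta_w(\V_w)-\theta^0)\bigr)\to0$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$, and let $\iota$ be the first unit vector of $\R^k$. For $|t|\le\eta$ put
\[
\theta_{w,t}=\theta^0+w\{(1-\eta)\delta+t\iota\},
\]
which lies in $\Theta$ for small $w$. Say that $u$ \emph{rejects} $t$ if $G_w(u,\theta_{w,t})<0$. Let $\mathcal W_w$ consist of the nonnegative linear combinations of two members of $\V_w$. This family is coarse whenever $(\V_w)$ is.

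We claim that for small $w$ there is no pair $(u,t)$, with $u\in\mathcal W_w$ rejecting $t$, such that
\begin{equation}\label{eq:bad}
\ell_1(u)=0,\qquad\text{or}\qquad|t|=\eta\ \text{ and }\ t\,\ell_1(u)<0 .
\end{equation}
Otherwise there are such pairs $(u_n,t_n)$ along some $w_n\to0$, with $t_n\to t$ and the same alternative in \eqref{eq:bad} holding for all $n$. By \eqref{eq:split}, a direction that vanishes a.e.\ rejects nothing, so we may scale to $\|u_n\|_1=1$. Then \eqref{eq:split} gives
\[
J_n(u_n)<(1-\eta)\,\delta\cdot\ell(u_n)+t_n\ell_1(u_n)+o(1).
\]
The right side is bounded. Lemmas~\ref{L:compact} and~\ref{L:approx} yield $u\in BV(\Omega)$ with $\|u\|_1=1$ and
\[
J^\bullet(u)\le(1-\eta)\,\delta\cdot\ell(u)+t\ell_1(u)\le(1-\eta)J^\bullet(u)+t\ell_1(u).
\]
Thus $0\le\eta J^\bullet(u)\le t\ell_1(u)\le0$. Under either alternative in \eqref{eq:bad}, it follows that $J(u)=0$ and $\ell_1(u)=0$. This contradicts Lemma~\ref{L:zero} and proves the claim.

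Fix such a small $w$. Let $T_+$ and $T_-$ be the sets of $t\in[-\eta,\eta]$ rejected by some $u\in\V_w$ with $\ell_1(u)>0$ and with $\ell_1(u)<0$, respectively. Both are relatively open, since $G_w$ is continuous in $\theta$. They are disjoint: $G_w$ is sublinear in $u$, so a point of both would be rejected by a positive combination with $\ell_1=0$. By the claim, $\eta\notin T_-$ and $-\eta\notin T_+$.

Since $[-\eta,\eta]$ is connected, some $t$ lies in neither set. By the claim again, no $u\in\V_w$ rejects this $t$. Hence $\theta_{w,t}\in\Theta_w(\V_w)$, and the distance in the lemma is at most $\eta(|\delta|+1)$.
\end{proof}

\begin{lemma}\label{L:outer}
Let $\mathcal A$ be the polynomials and $\K^\bullet=\K$, or let $\mathcal A=\bigcup_R\C_R$ and $\K^\bullet=\K^\sq$. For each $\eta>0$ there are a finite set $\V\subset\mathcal A$ and $\kappa>0$ such that, for all small $w$ and all $\theta\in\Theta$,
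\[
\min_{v\in\V}G_w(v,\theta)\ge-\kappa w\quad\Longrightarrow\quad\dist\bigl(w^{-1}(\theta-\theta^0),\K^\bullet\bigr)<\eta .
\]
\end{lemma}

\begin{proof}
There is a finite set $\V_0\subset\mathcal A$ such that
\[
|\theta-\theta^0|\le C\max_{v\in\V_0}\E[v(X)\{f(X,\theta)-f(X,\theta^0)\}]\qquad\text{for all }\theta\in\Theta .
\]
Near $\theta^0$, uniform approximations of $\pm\dot f_1,\dots,\pm\dot f_k$ achieve this, because $\E[\dot f\dot f^\top]$ is nonsingular. Away from $\theta^0$, use approximations of $f(\cdot,\theta)-f(\cdot,\theta^0)$ and compactness of $\Theta$. By \eqref{eq:split} and the last claim of Lemma~\ref{L:upper}, $\min_{\V_0}G_w(\cdot,\theta)\ge-w$ then implies that $\delta=(\theta-\theta^0)/w$ lies in a fixed closed ball.

Consider the compact set of $\delta$ in this ball with $\dist(\delta,\K^\bullet)\ge\eta$. For each such $\delta$, some $u\in C^1(\X)$ has $J^\bullet(u)<\delta\cdot\ell(u)$. We may take $u$ to be a polynomial, by density in $C^1(\X)$. By Lemma~\ref{L:upper}, either $v=u$ or $v=u^{(r)}$ with $r$ large is a member of $\mathcal A$ with $\limsup J_{w,\theta}(v)<\delta\cdot\ell(v)$.

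This strict inequality persists near $\delta$. So finitely many such $v$ serve the whole compact set, with a common margin $2\kappa\in(0,1)$. Add them to $\V_0$ and apply \eqref{eq:split}.
\end{proof}

\subsection{Main proofs}

The sets $\K\subseteq\K^\sq$ are closed and convex and contain zero. They are bounded, as one sees by taking for $u$ polynomial approximations of $\pm\dot f_1,\dots,\pm\dot f_k$. The distance to a set is $1$-Lipschitz, so the convergence in Lemma~\ref{L:inner} is uniform over $\K^\bullet$.

\begin{proof}[Proof of Theorem~\ref{T1}]
By \eqref{eq:FP} and Lemma~\ref{L:inner}, every point of $\K$ is within $o(1)$ of the rescaled sharp set, uniformly. By Lemma~\ref{L:outer}, for a suitable finite set $\V$ of polynomials, the rescaled $\Theta_w(\V)$ is eventually within $\eta$ of $\K$. Since $\Theta_w^*\subseteq\Theta_w(\V)$ and $\eta$ is arbitrary, both claims follow.
\end{proof}

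\begin{proof}[Proof of Theorem~\ref{T2}]
Part (a) is Lemma~\ref{L:inner}. Part (b) follows from (a) and Lemma~\ref{L:outer}, because the finite set $\V$ is eventually contained in $\C_R$.

For (c), take the polynomials $\V$ of Lemma~\ref{L:outer}. For each $v\in\V$ we have $\|v-v^{(R)}\|_\infty=O(1/R)=o(w)$, so $G_w(v,\theta)=G_w(v^{(R)},\theta)+o(w)$ uniformly in $\theta$. Every $\theta$ that satisfies the inequalities for the directions $v^{(R)}$ therefore eventually satisfies the hypothesis of that lemma. The opposite inclusion follows from Theorem~\ref{T1}, since every outer set contains $\Theta^*_w$.
\end{proof}

\section{Proof of Theorem~\ref{T3}}\label{app:B}

\emph{Part (a).} Let $\bar H(X)$ be the common conditional mean. By \eqref{eq:sep}, for almost every $x$,
\[
\Psi(x,a,t)=\sum_j\bar H_j(x)\,\E\bigl[|\eps a_j-tb_j(x)|\bigm|X=x\bigr].
\]
If $Z$ has mean zero and $y$ is a constant, then $|y|\le\E|Z-y|$ by Jensen's inequality. Hence $\E|Z|\le\E|Z-y|+|y|\le2\E|Z-y|$, and so
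\[
\E|Z|+|y|\le3\,\E|Z-y| .
\]
If zero is also a median of $Z$, then $\E|Z|\le\E|Z-y|$, and $3$ becomes $2$. Applying this to each coordinate gives $J^\sq\le3J$, or $J^\sq\le2J$ in the second case. The inclusions follow.

\emph{Part (b).} Let $(\zeta,H)$ take finitely many values, with $H>0$ and with $\zeta$ nondegenerate and of mean zero. Put $A=\E[H|\zeta|]$. For large $\mu$ let
\[
\beta=\mu A/\E H,\qquad T=2(\mu+\beta),\qquad p(x)\propto\exp\{-(|x|-\mu)^2/2\}\ \text{ on }[-T,T].
\]
Let $S$ be a random sign such that $P(S=1\mid X=x)$ is continuous, equal to $1$ for $x\ge1$, and equal to $0$ for $x\le-1$. Take $(\zeta,H)$ independent of $(X,S)$, and set $\eps=S\zeta$ and $Y=\beta X+\eps$. Assumptions~\ref{A1} and~\ref{A2} hold.

Here $J^\sq(u)=A(\E|u'|+\mu\E|u|)$. Since $p'=-(x-\mu\sgn x)p$ and $p\ge p(T)=p(-T)$, integration by parts gives
\[
|\E[Xu]|=\Bigl|\mu\,\E[\sgn(X)u]+\int\{p-p(T)\}u'\,dx\Bigr|\le\mu\E|u|+\E|u'| .
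\]
So $(0,\pm A)\in\K^\sq$, and $|\K^\sq|\ge2A$.

To bound $\K$, use $u(x)=\pm\sinh(\beta x)$, which has mean zero. Let $\widetilde\E$ denote expectation after reweighting the law of $X$ in proportion to $\cosh(\beta X)$. Every $\delta\in\K$ satisfies
\[
|\delta_2|\le\frac{\beta\,\widetilde\E\bigl[H|\eps-\tanh(\beta X)|\bigr]}{\widetilde\E[X\tanh(\beta X)]}.
\]
The reweighted density of $|X|$ on $[0,T]$ is proportional to $\exp\{-(x-\mu-\beta)^2/2\}(1+\e^{-2\beta x})$. As $\mu\to\infty$, we therefore have $|X|\to\infty$ in probability, and the denominator is $(\mu+\beta)(1+o(1))$. For $|X|\ge1$ we have $|\eps-\tanh(\beta X)|=|\zeta-\tanh(\beta|X|)|$, so the expectation in the numerator tends to $\E[H|\zeta-1|]$. Since $\beta/(\mu+\beta)=A/(\E H+A)$,
\[
|\K|\le|\K^\sq|\left(\frac{\E[H|\zeta-1|]}{\E H+\E[H|\zeta|]}+o(1)\right).
\]

It remains to choose $(\zeta,H)$. Let $\pi\in(0,1)$ be small.
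\begin{enumerate}[label=(\roman*)]
\item If $H=1$ and $\zeta=\pm1$ with equal probability, the fraction is $1/2$.
\item If $H=1$, and $\zeta$ equals $1$ with probability $1-\pi$ and $-(1-\pi)/\pi$ otherwise, the fraction is $1/(3-2\pi)$.
\item If $(\zeta,H)$ equals $(1,1)$ or $(-1,\pi)$ with equal probability, the fraction is $\pi/(1+\pi)$.
\end{enumerate}
Taking $\pi$ small and then $\mu$ large proves the three claims.\qed

\section{Proof of Theorem~\ref{T4}}\label{app:C}

\subsection{A nearby distribution that satisfies the null}

Let $\V_n=C(\X)$ for part (a) and $\V_n=\C_{R_n}$ for part (c). The latter family is coarse because $R_n^2w_n\to0$. Let $\Delta^\bullet$ be $\Delta$ or $\Delta^\sq$ accordingly. Fix $r>\Delta^\bullet(\delta)$ and put
\[
A_n=\{a:\ |a|\le n^{1/4},\ \|a\|_\sigma\le r\}.
\]
The norm $\|\cdot\|_\sigma$ is equivalent to the $L^2$ norm by Assumption~\ref{A2}, so $A_n$ is convex and weakly compact in $L^2$. For $a\in A_n$ and large $n$, let $Q_a$ have density $1+n^{-1/2}a(X)\eps$ with respect to the law of $(Y,X,L,U)$. It is a probability measure by \eqref{eq:model}.

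\begin{lemma}\label{L:tilt}
For all large $n$ there is $a_n\in A_n$ such that
\[
\E_{Q_{a_n}}\Bigl[\sup_{x\in D_{w_n}}u(x)m(Y,x,\theta_n)\Bigr]\ge0\qquad\text{for all }u\in\V_n .
\]
\end{lemma}

\begin{proof}
Write $J_n=J_{w_n,\theta_n}$. The density of $Q_a$ is at least $1-Cn^{-1/4}$, and the integrand of $J_n$ is nonnegative. Using \eqref{eq:model}, $\sqrt n$ times the displayed expectation under $Q_a$ is therefore at least
\[
\Lambda_n(a,u)=\lambda_nJ_n(u)+\langle a,u\rangle_\sigma-\sqrt n\,\E[u(X)\{f(X,\theta_n)-f(X,\theta^0)\}],
\]
where $\lambda_n=\sqrt n\,w_n(1-Cn^{-1/4})\to\lambda$. This function is affine and weakly continuous in $a$ on a compact convex set, and convex in $u$ on a linear space. By the minimax theorem of \citet{fan}, $\max_a\inf_u\Lambda_n=\inf_u\max_a\Lambda_n$.

If the lemma fails along a subsequence, there are thus $u_n\in\V_n$ with $\Lambda_n(a,u_n)<0$ for all $a\in A_n$. Taking $a=0$ shows that $\|u_n\|_1>0$, and that $J_n(u_n)$ is bounded after scaling to $\|u_n\|_1=1$. Lemma~\ref{L:compact} gives $u\in BV(\Omega)$ with $\|u\|_1=1$ such that
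\[
\lambda J^\bullet(u)+\langle a,u\rangle_\sigma\le\delta\cdot\ell(u)
\]
for every bounded $a$ with $\|a\|_\sigma\le r$. Let $a$ run through rescaled truncations of $u$. We obtain $u\in L^2$ and $\lambda J^\bullet(u)+r\|u\|_\sigma\le\delta\cdot\ell(u)$. This contradicts Lemma~\ref{L:approx}, since $r>\Delta^\bullet(\delta)$.
\end{proof}

\subsection{Main proof}

\emph{Parts (a) and (c).} Under $Q_n=Q_{a_n}$, the law of $(Y,D_{w_n})$ belongs to $\mathcal P$. By Lemma~\ref{L:tilt}, $\theta_n$ lies in its sharp set in case (a), using \eqref{eq:FP}, and in its outer set in case (c). So $\limsup_nQ_n(\theta_n\notin CS_n)\le\alpha$.

From any subsequence extract a further one with $\|a_n\|_\sigma\to v\le r$. The likelihood ratio of the latent sample is
\[
\mathcal L_n=\prod_{i\le n}\{1+n^{-1/2}a_n(X_i)\eps_i\}.
\]
Under the true law, the terms $n^{-1/2}a_n(X_i)\eps_i$ have mean zero, are bounded by $Cn^{-1/4}$, and have total variance tending to $v^2$. A Taylor expansion and Lindeberg's theorem give $\log\mathcal L_n\Rightarrow N(-v^2/2,v^2)$. For every $\kappa>0$,
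\[
P_n(\theta_n\notin CS_n)\le\kappa\,Q_n(\theta_n\notin CS_n)+\E(1-\kappa\mathcal L_n)_+ .
\]
With $\kappa=\exp(vz-v^2/2)$, the last term converges to $\Phi(v-z)-\kappa\alpha$. The upper limit of the left side is thus at most $\Phi(r-z)$. Now let $r\downarrow\Delta^\bullet(\delta)$.

\emph{Part (b).} Choose $u\in C^1(\X)$ with $\|u\|_\sigma=1$ and with $\delta\cdot\ell(u)-\lambda J(u)$ close to $\Delta(\delta)$. Let $Z_i(\theta)=\sup_{x\in D_i}u(x)m(Y_i,x,\theta)$, with sample mean $\bar Z(\theta)$ and sample standard deviation $\hat s(\theta)$. Define
\[
CS_n=\bigl\{\theta\in\Theta:\ \sqrt n\,\bar Z(\theta)\ge-z\max\{\hat s(\theta),1/2\}\bigr\}.
\]

The $Z_i(\theta)$ are uniformly bounded, and they have nonnegative mean when $\theta\in\Theta^*(P)$. Along any sequence of such pairs $(\theta,P)$, pass to a subsequence on which their standard deviation converges to some $s$. Then $\hat s\to s$ in probability and $\sqrt n(\bar Z-\E Z_i)\Rightarrow N(0,s^2)$. The upper limit of the exclusion probability is at most $\alpha$, so $CS_n$ is valid.

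Under $P_n$, we have $Z_i(\theta_n)-u(X_i)\eps_i\to0$ uniformly, so $s=1$. By \eqref{eq:split} and Lemma~\ref{L:upper}, $\limsup_n\sqrt n\,\E Z_i(\theta_n)\le\lambda J(u)-\delta\cdot\ell(u)$. Therefore
\[
\liminf_nP_n(\theta_n\notin CS_n)\ge\Phi\bigl(\delta\cdot\ell(u)-\lambda J(u)-z\bigr),
\]
which is within $\eta$ of $\Phi(\Delta(\delta)-z)$ for a suitable choice of $u$.\qed

\end{document}
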